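\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\inner}[1]{\langle #1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Dimension-Free Decomposition of Martingales with Subgaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Given $b\geq 1$ and $c>0$, say that a random vector $Z$ in $\reals^d$ has
\emph{$(b,c)$-tails} if
\[
\Pr(\inner{u,Z}>a)\leq b\exp(-ca^2)
\]
for every unit vector $u$ and every $a>0$. We consider martingale difference
sequences $Z_1,Z_2,\ldots$ in $\reals^d$ with respect to a sequence
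$X_1,X_2,\ldots$. Thus $Z_t$ is determined by $X_1,\ldots,X_t$, and has mean zero
given the past $X_1,\ldots,X_{t-1}$. Such a sequence has $(b,c)$-tails if, almost
surely, the conditional law of each $Z_t$ given the past does.

For scalar sequences of this kind, Shamir \cite{Sha11} proved the following
version of Azuma's inequality:

\begin{theorem}[Shamir]\label{thm:shamir}
If $Z_1,\ldots,Z_T$ is a real martingale difference sequence with $(b,c)$-tails,
where $b>1$, then with probability at least $1-\delta$,
\[
\frac{1}{T}\sum_{t=1}^{T}Z_t\leq\sqrt{\frac{28b\log(1/\delta)}{cT}}.
\]
\end{theorem}

The hypothesis has two parameters, but the conclusion depends only on their
ratio, so a large prefactor $b$ is treated as a large variance. This is also the
usual practice for vectors. For $b\geq2$, one notes that $(b,c)$-tails imply
$(2,c/\log_2 b)$-tails (as in \cite[Lemma 11]{DGLN16}), which inflates all $d$
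directions by a factor of order $\sqrt{\log b}$.

On the line, there is another way to dispose of $b$. Moving $Z$ toward the origin
by $\sqrt{\log(b)/c}$, and stopping if we reach it, leaves a variable with
$(1,c)$-tails. So the prefactor accounts only for a bounded summand, which is the
kind of term that Azuma's original inequality handles. We ask whether this remains
true in high dimension: \emph{can a single perturbation of bounded Euclidean length
remove the prefactor in all directions at once, without changing $c$?} The obvious
attempts fail. Truncating each coordinate can move $Z$ by
$\sqrt{d\log(b)/c}$, while a bounded step toward the origin hardly changes the
marginals of a vector of length $\sqrt{d}$.

We show that the answer is yes for every target prefactor larger than $1$, and no
for the prefactor $1$ itself. Say that $Y$ is \emph{within distance $r$} of $Z$ if
they can be coupled so that $\|Z-Y\|\leq r$ almost surely, in the Euclidean norm.
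Let $R(b,b')$ be the infimum of all $\rho$ such that, in every dimension, every
vector with $(b,c)$-tails is within distance $\rho/\sqrt{c}$ of a vector with
$(b',c)$-tails. By scaling, this does not depend on $c$.

\begin{theorem}[Dimension-Free Truncation]\label{thm:trunc}
Let $b>1$.
\begin{enumerate}
\item $R(b,4)\leq\sqrt{\log b}$, and
$R(b,1+\epsilon)\leq\sqrt{\log(25b/\epsilon^2)}$ for all $\epsilon\in(0,1]$.
\item For every fixed $b'>1$, as $b\to\infty$,
\[
R(b,b')=\sqrt{\log b}-\sqrt{\log b'}+o(1).
\]
\item $R(b,1)=\infty$.
\end{enumerate}
\end{theorem}

The lower bound in the second part comes from a constant random variable. Hence,
up to an additive $o(1)$, no distribution in any dimension is harder to truncate
than a point mass on the line.

The phenomenon does not extend to tails $b\exp(-a^\alpha)$ with $0<\alpha<2$.
Indeed, $N(0,s^2I_d)$ has such tails with some $b=b(s,\alpha)$, whereas tails
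$b'\exp(-a^\alpha)$ force $\E\|Y\|^2\leq C(b',\alpha)d$. For large $s$, the distance
between the two is therefore at least of order $\sqrt d$.

For martingales, both summands should be martingale differences. This can be
arranged, and we also determine how the cost depends on the dimension as the
target prefactor approaches $1$. Throughout, $C$ denotes a universal constant that
may change from line to line.\footnote{We determine the coefficient of
$\sqrt{\log b}$ below, but not the best values of the constants $C$.}

\begin{theorem}[Decomposition of Martingales with Subgaussian Tails]
\label{thm:decomp}
Let $Z_1,Z_2,\ldots$ be a martingale difference sequence in $\reals^d$ with
$(b,c)$-tails, and let $U_1,U_2,\ldots$ be i.i.d.\ uniform variables independent of
$X_1,X_2,\ldots$. For each of the following two requirements, there is a
decomposition $Z_t=Y_t+B_t$ that satisfies it, in which $(Y_t)$ and $(B_t)$ are
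martingale difference sequences with respect to $(X_t,U_t)$.
\begin{enumerate}
\item[(a)] Given $\epsilon\in[0,1]$, the sequence $(Y_t)$ has
$(1+\epsilon,c)$-tails, and almost surely
\[
\|B_t\|\leq\frac{\sqrt{\log b}+C\sqrt{\log(2\min\{d,1/\epsilon\})}}{\sqrt c}.
\]
\item[(b)] Given $\epsilon\in(0,1]$, almost surely
\[
\E\left[e^{\inner{\theta,Y_t}}\,\middle|\,\mathrm{past}\right]\leq
e^{(1+\epsilon)\|\theta\|^2/(4c)}\ \text{ for all }\theta,
\qquad
\|B_t\|\leq\frac{\sqrt{\log b}+C\sqrt{\log(2/\epsilon)}}{\sqrt c}.
\]
\end{enumerate}
For all $b\geq2$, $\epsilon\in[0,1/2]$ and $d\geq1$, the bound in (a) is optimal up
to a universal factor.
\end{theorem}

As a result, \thmref{thm:shamir} extends to any set of directions, in such a way
that the prefactor does not multiply the complexity of the set. Write
$\omega(K)=\E\sup_{u\in K}\inner{u,\Gamma}$, with $\Gamma\sim N(0,I_d)$, for the
Gaussian width of $K$.

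\begin{theorem}[Uniform Azuma Inequality with an Additive Prefactor]
\label{thm:azuma}
Let $Z_1,\ldots,Z_T$ be a martingale difference sequence in $\reals^d$ with
$(b,c)$-tails, let $K$ be a nonempty subset of the unit ball, and let
$\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sup_{u\in K}\frac1T\sum_{t=1}^T\inner{u,Z_t}\leq
\frac{C\omega(K)+\left(\sqrt{2\log b}+C\right)\sqrt{\log(4/\delta)}}{\sqrt{cT}}.
\]
For any $\epsilon\in(0,1]$, if the second $C$ is replaced by
$C\sqrt{\log(2/\epsilon)}$, then $C\omega(K)$ can be replaced by
$\sqrt{(1+\epsilon)d/2}$, and for finite $K$ by $\sqrt{(1+\epsilon)\log|K|}$.
\end{theorem}

The terms $\sqrt{d/2}$ and $\sqrt{\log|K|}$ are attained asymptotically by
$N(0,I_d/(2c))$ increments, for the ball and for an orthonormal set respectively.
The coefficient $\sqrt{2\log b}$ is attained asymptotically by increments
$\pm\sqrt{\log(2b)/c}$ along a unit vector in $K$.

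The strongest general results that we know for subgaussian vectors are Talagrand's
comparison theorem \cite{Tal87}, its convex-order form \cite{vH25} (see also
\cite{ST26}, and \cite{DP26} for the sharp scalar constant), and the representation
by three Gaussians \cite{HST26}. They concern a fixed prefactor. Applied after
absorbing $b$ into $c$, they give $\omega(K)\sqrt{\log(2b)}$ in place of $\omega(K)$
in \thmref{thm:azuma}. They can now be applied to $Y_t$ instead, with no loss
in $b$. The vector inequalities of \cite{Pin94,JNGKJ19} make assumptions on
$\|Z_t\|$ rather than on the marginals.

The closest analogue of \thmref{thm:trunc} is Talagrand's transportation inequality
\cite{Tal96}. It implies that a law with density at most $b$ relative to
$N(0,I_d)$ can be coupled with $N(0,I_d)$ at mean squared distance at most
$2\log b$. Under the same density assumption, Wang \cite[Thm.~5.2]{Wan26}
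decomposes the law into subgaussian pieces. Here there is no reference measure,
only the marginals are controlled, and the distance is bounded almost surely. We
have not found such a statement in the literature, even with a constant-factor
loss in $c$. Our proof uses a separation argument in the manner of Strassen
\cite{Str65}, and averages test functions as in the method of mixtures
\cite{PKL04}.

\subsection*{Proof of \thmref{thm:trunc}}

Multiplying all vectors by $\sqrt{2c}$, we assume in this proof and the next that
$c=1/2$. A distance $r$ then corresponds to $\rho=r/\sqrt2$. Put
$D_\theta(z)=\inner{\theta,z}-\|\theta\|^2/2$. Let $\Tc(b)$ be the class of vectors
with $(b,1/2)$-tails, and let $\Mc(b)$ be the class of vectors with
$\E e^{D_\theta(Z)}\leq b$ for all $\theta$. For $b\geq1$,
\begin{equation}\label{eq:weak}
Z\in\Tc(b)\iff\Pr(D_\theta(Z)>s)\leq be^{-s}
\text{ for all }\theta\in\reals^d,\ s\in\reals.
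\end{equation}
Indeed, the forward implication is trivial if $s\leq0$ or $\theta=0$, and otherwise
follows from $s/\|\theta\|+\|\theta\|/2\geq\sqrt{2s}$. For the converse, take
$\theta=au$ and $s=a^2/2$. In particular, $\Mc(b)\subseteq\Tc(b)$.

We treat the two classes together, and write $\Cc$ for either of them. For
$\Cc=\Tc$, let $\phi(t)=\max\{t,0\}$ and $\phi'(t)=\one\{t>0\}$. For $\Cc=\Mc$, let
$\phi(t)=\phi'(t)=e^t$. In both cases, $Z\in\Cc(b)$ means that
$\E f_\theta(Z)\leq b$ for all $\theta$, where
\[
f_\theta(z)=e^{\|\theta\|^2/2}\,\phi'\left(\inner{\theta,z}-\|\theta\|^2\right)
\]
is nonnegative and lower semicontinuous. The function $\phi$ is convex and
nondecreasing, with $\phi(1)\geq1$. Moreover,
\begin{align}
\E\,\phi(D_\theta(Z)-s)&\leq be^{-s}
&&\text{for all $Z\in\Cc(b)$ and all $\theta,s$,}\label{eq:phi1}\\
\phi(t+v)&\geq\alpha\,\phi(v)
&&\text{for all $t,v$ and all subgradients $\alpha\in\partial\phi(t)$.}
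\label{eq:phi2}
\end{align}
Both facts are immediate for $\Mc$. For $\Tc$, the first follows by integrating
\eqref{eq:weak}. The second holds since $\alpha\in[0,1]$, and $\alpha>0$ implies
$t\geq0$.

We will use the Arsenin--Kunugui selection theorem \cite[Thm.~18.18]{Kec95}: a
Borel subset of a product of Polish spaces, with compact sections, has a Borel
projection and contains the graph of a Borel map on that projection.

The main step is the following lemma. Its idea is that if a point cannot escape a
weighted family of half-spaces by moving a distance $r$, then it must lie very far
out along sums of their normals, and this is an unlikely event.

\begin{lemma}\label{lem:main}
Let $Z\in\Cc(b)$, $r>0$ and $\lambda>1$. Then $Z$ is within distance $r$ of a
vector in $\Cc(b^*)$, where
\begin{equation}\label{eq:bstar}
b^*=\lambda+e\lambda b\,e^{-r^2/2}\sum_{N=1}^\infty
\frac{\lambda^{-N}e^{-r^2/(2N)}}{N}.
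\end{equation}
In particular, $Z$ is within distance $\sqrt{2\log b}$ of a vector in $\Cc(4)$. For
$\epsilon\in(0,1]$, it is within distance $\sqrt{2\log(25b/\epsilon^2)}$ of a vector
in $\Cc(1+\epsilon)$.
\end{lemma}

\begin{proof}
Fix $\theta_1,\ldots,\theta_n\in\reals^d$ and a probability vector
$p_1,\ldots,p_n$, and let
\[
g(y)=\sum_{i=1}^np_if_{\theta_i}(y),\qquad g_r(z)=\min_{\|y-z\|\leq r}g(y).
\]
Both functions are lower semicontinuous. We first show that
\begin{equation}\label{eq:dual}
\E\,g_r(Z)\leq b^*.
\end{equation}
Put $w_i=p_ie^{\|\theta_i\|^2/2}$. For an integer $N\geq1$ and a real $s$, define
\[
\Psi_{N,s}(z)=\sum_{i_1,\ldots,i_N=1}^nw_{i_1}\cdots w_{i_N}\,
\phi\left(D_{\theta_{i_1}+\cdots+\theta_{i_N}}(z)
-\frac12\sum_{k=1}^N\|\theta_{i_k}\|^2-s\right).
\]
Applying \eqref{eq:phi1} to each term gives
\begin{equation}\label{eq:psi_up}
\E\,\Psi_{N,s}(Z)\leq be^{-s}\sum_{i_1,\ldots,i_N}p_{i_1}\cdots p_{i_N}=be^{-s}.
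\end{equation}

To bound $\Psi_{N,s}(z)$ from below, fix $z$, and let $y$ minimize the convex
function $\sum_iw_i\phi(\inner{\theta_i,y}-\|\theta_i\|^2)$ over the ball
$\|y-z\|\leq r$. Write $t_i=\inner{\theta_i,y}-\|\theta_i\|^2$. By first-order
optimality, there are $\alpha_i\in\partial\phi(t_i)$ such that
$\inner{\sum_iw_i\alpha_i\theta_i,\,y'-y}\geq0$ for every $y'$ in the ball. Since
$\alpha_i\geq\phi'(t_i)$, we have
\[
G:=\sum_iw_i\alpha_i\geq g(y)\geq g_r(z).
\]
Assume that $G>0$, as otherwise $g_r(z)=0$. Let $q_i=w_i\alpha_i/G$ and
$m=\sum_iq_i\theta_i$. Taking $y'=z-rm/\|m\|$ shows that
$\inner{m,z-y}\geq r\|m\|$, and this also holds when $m=0$.

The argument of $\phi$ in the definition of $\Psi_{N,s}(z)$ equals
$\sum_kt_{i_k}+\Delta_{i_1,\ldots,i_N}-s$, where
\[
\Delta_{i_1,\ldots,i_N}=\sum_k\inner{\theta_{i_k},z-y}
-\sum_{k<l}\inner{\theta_{i_k},\theta_{i_l}}.
\]
Therefore,
\begin{equation}\label{eq:psi_low}
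\Psi_{N,s}(z)\geq G^N\sum_{i_1,\ldots,i_N}q_{i_1}\cdots q_{i_N}\,
\phi(\Delta_{i_1,\ldots,i_N}-s)
\geq G^N\phi\left(Nr\|m\|-\binom N2\|m\|^2-s\right),
\end{equation}
where the first step applies \eqref{eq:phi2} $N$ times, and the second is Jensen's
inequality.

If $m=0$, then \eqref{eq:psi_low} gives $g_r(z)^N\leq\Psi_{N,-1}(z)$ for all $N$. By
\eqref{eq:psi_up} and Fatou's lemma, $\liminf_N\Psi_{N,-1}(Z)$ is almost surely
finite. So in this case $g_r(z)\leq1$, unless $z$ lies in a fixed null set for the
law of $Z$.

If $m\neq0$, choose $N=\lceil r/\|m\|\rceil$. The function
$x\mapsto Nrx-\binom N2x^2$ increases as long as $(N-1)x\leq r$. Its value at
$\|m\|$ is thus at least its value at $r/N$, which is
$\frac{r^2}{2}(1+\frac1N)$. With $s_N=\frac{r^2}{2}(1+\frac1N)-1$,
\eqref{eq:psi_low} now gives $G^N\leq\Psi_{N,s_N}(z)$. We also have
$G\leq\lambda+\lambda^{1-N}G^N/N$, because $x\leq1+x^N/N$ for $x\geq0$.

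Combining the cases, almost surely
\[
g_r(Z)\leq\lambda+\sum_{N=1}^\infty\frac{\lambda^{1-N}}{N}\Psi_{N,s_N}(Z).
\]
Taking expectations and using \eqref{eq:psi_up} proves \eqref{eq:dual}.

We now construct the coupling. Let $\Pi$ be the set of laws of pairs $(Z,Y)$ in
which $Z$ has the given law and $\|Z-Y\|\leq r$. This set is convex and weakly
compact. On it, $\E f_\theta(Y)$ is finite, affine and lower semicontinuous. Fix
$\theta_1,\ldots,\theta_n$ and $\eta>0$, and suppose that the convex set of
attainable vectors $(\E f_{\theta_i}(Y))_{i\leq n}$ misses
$(-\infty,b^*+\eta)^n$. Separating the two sets gives a probability vector $p$ for
which $\E g(Y)\geq b^*+\eta$ throughout $\Pi$. Taking $Y$ to be a Borel choice of
minimizer in the definition of $g_r(Z)$ contradicts \eqref{eq:dual}. Hence the
closed sets $\{\E f_\theta(Y)\leq b^*+\eta\}$, indexed by $\theta$ and $\eta$, have
the finite intersection property. Any point of their intersection is the required
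coupling.

It remains to check the two special cases. The first is trivial for $b\leq4$. For
$b>4$, take $\lambda=2$ and $r^2=2\log b$, to get
\[
b^*\leq2+2e\sum_{N=1}^\infty\frac{2^{-N}4^{-1/N}}{N}
\leq2+2e\left(\frac18+\frac1{16}+\frac1{12}\right)<4.
\]
For the second, take $\lambda=1+\epsilon/3$. The series in \eqref{eq:bstar} is at
most $3/\epsilon$, and $be^{-r^2/2}=\epsilon^2/25$. Thus
$b^*\leq\lambda(1+3e\epsilon/25)\leq(1+\epsilon/3)^2\leq1+\epsilon$.
\end{proof}

The next lemma gives the obstruction at prefactor $1$. Most of the time, our vector
nearly attains the tail bound on many half-spaces, and a bounded move changes very
few of them. On a rare event, one large coordinate places it in many more.

\begin{lemma}\label{lem:lower}
For every $b>1$ there is an $r_0$ with the following property. If $r\geq r_0$ and
$d\geq e^{5700r^2}$, then some symmetric $Z\in\Mc(b)$ in $\reals^d$ is not within
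distance $r$ of any vector in $\Tc(1+e^{-220r^2})$.
\end{lemma}

\begin{proof}
For $\ell\geq5$, let $\xi_\ell$ take each of the values $\pm\ell$ with probability
$q(\ell)=(1-e^{-\ell^2/18})e^{-\ell^2/2}$, and equal $0$ otherwise. We claim that
\[
\E e^{s\xi_\ell}=1+2q(\ell)(\cosh(s\ell)-1)\leq e^{s^2/2}\quad\text{for all }s.
\]
For $x\geq0$ we have $2(\cosh x-1)\leq\min\{x^2,1\}e^x$. So if $|s|\leq\ell/3$, the
expectation is at most $1+s^2\ell^2e^{-\ell^2/6}\leq1+s^2/2$. If $|s|\geq\ell/3$, it
is at most $1+(1-e^{-\ell^2/18})e^{s^2/2}\leq e^{s^2/2}$.

Let $(\ell_1,\ell_2,\ell_3)=(90r,100r,111r)$, $q_j=q(\ell_j)$ and
$n=\lceil e^{5700r^2}\rceil\leq d$. We work in the first $n$ coordinates, and set
the remaining coordinates of $Z$ to zero. Let $A$ have i.i.d.\ coordinates
distributed as $\xi_{\ell_2}$. Independently, let $A'$ have i.i.d.\ coordinates
distributed as the equal mixture of $\xi_{\ell_1}$ and $\xi_{\ell_3}$. By the claim,
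both vectors belong to $\Mc(1)$. Toss an independent coin that shows heads with
probability $\beta=\min\{b-1,1\}$. Let $F$ be the event that it shows heads and that
$|A'_i|=\ell_3$ for some $i$. Put $Z=A'$ on $F$, and $Z=A$ otherwise. Then $Z$ is
symmetric, $Z\in\Mc(1+\beta)\subseteq\Mc(b)$, and $\Pr(F)\leq nq_3$.

Write $h=e^{-220r^2}$, and suppose that $Y\in\Tc(1+h)$ and $\|Z-Y\|\leq r$. Let $M$
count the ordered pairs of distinct $i,j\leq n$ with $Y_i+Y_j>2\ell_2-2h$. The tail
bound in the directions $(e_i+e_j)/\sqrt2$ gives
\[
\E M\leq n(n-1)(1+h)e^{-(\ell_2-h)^2}.
\]
On the other hand, at most $k=r^2/h^2$ coordinates satisfy $|Y_j-Z_j|\geq h$. Let
$S_2$ count the coordinates of $A$ equal to $\ell_2$, and let $S_1,S_3$ count the
coordinates of $A'$ equal to $\ell_1,\ell_3$. Outside $F$, we have
$M\geq S_2(S_2-1)-2kS_2$. On $F$, we have $M\geq S_3(S_1-k)$, since
$(\ell_3-r)+\ell_1=2\ell_2$. Note that $S_2$ is independent of $F$, and that $S_3=0$
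if the coin shows heads and $F$ fails. Taking expectations and dividing by
$n(n-1)e^{-\ell_2^2}$, we obtain for large $r$ that
\[
(1+h)e^{2\ell_2h}\geq
(1-nq_3)\left(1-e^{-\ell_2^2/18}\right)^2\left(1-\frac{2k}{(n-1)q_2}\right)
+\frac\beta4q_1q_3e^{\ell_2^2}\left(1-\frac{2k}{(n-1)q_1}\right).
\]
As $r\to\infty$, we have $q_1\sim e^{-4050r^2}$, $q_2\sim e^{-5000r^2}$ and
$q_3\sim e^{-6160.5r^2}$. The left side is $1+O(re^{-220r^2})$. The first term on
the right is $1-O(r^2e^{-260r^2})$, and the second is
$(\beta/4+o(1))e^{-210.5r^2}$. This is a contradiction for large $r$.
\end{proof}

With both lemmas in hand, only the asymptotic formula needs an argument.

\begin{proof}[Proof of \thmref{thm:trunc}]
The first part is contained in \lemref{lem:main}, and the third follows from
\lemref{lem:lower}.

For the second, fix $1<\lambda<b'$ and $0<\sigma<\sigma'<\sqrt{\log\lambda}$. Apply
\lemref{lem:main} with $r=\sqrt2\rho$, where $\rho=\sqrt{\log b}-\sigma$. We have
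$be^{-\rho^2}=e^{2\sigma\rho+\sigma^2}$ and $\rho^2/N\geq2\sigma'\rho-N\sigma'^2$,
so
\[
b^*\leq\lambda+e^{1+\sigma^2}\lambda\,e^{-2(\sigma'-\sigma)\rho}
\sum_{N=1}^\infty\left(\frac{e^{\sigma'^2}}{\lambda}\right)^N.
\]
This tends to $\lambda<b'$ as $b\to\infty$. Since $\sigma$ can be arbitrarily close
to $\sqrt{\log b'}$, the upper bound follows.

For the lower bound, the constant $Z=\sqrt{2\log b}$ belongs to $\Tc(b)$. If
$Y\in\Tc(b')$ is within distance $r$ of it, then $1\leq b'e^{-a^2/2}$ whenever
$0<a<\sqrt{2\log b}-r$. Thus $r\geq\sqrt{2\log b}-\sqrt{2\log b'}$.
\end{proof}

\subsection*{Proof of \thmref{thm:decomp}}

We need $Y$ to have mean zero. Subtracting the mean does not work, since a
translation can destroy the tail bound with exponent $c$ for every prefactor.
Instead, we use another separation argument.

\begin{lemma}\label{lem:center}
If $Z\in\Cc(b)$ and $\epsilon\in(0,1]$, then $Z$ is within distance
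$\sqrt{2\log b}+C\sqrt{\log(2/\epsilon)}$ of a mean-zero vector in
$\Cc(1+\epsilon)$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/13$ and $\tau=\sqrt{2\log(400/\eta)}$. Couplings can be composed,
and their distances add. So by \lemref{lem:main}, it is enough to show that any
$Z\in\Cc(1+\eta)$ is within distance $\tau+1$ of a mean-zero vector in
$\Cc(1+13\eta)$.

Call $Y$ admissible if it lies in $\Cc(1+13\eta)$ and is within distance $\tau+1$ of
$Z$. Mixtures of admissible vectors are admissible, so their means form a nonempty
convex set. To show that this set contains $0$, it suffices to find, for each unit
vector $u$, an admissible $Y$ with $\E\inner{u,Y}<0$.

Let $z^\perp$ denote the projection of $z$ orthogonal to $u$. We have
$D_\theta(z^\perp)\leq D_{\theta^\perp}(z)$ and
$D_\theta(z^\perp-u)\leq D_{\theta^\perp}(z)+1/2$. Using \eqref{eq:weak} when
$\Cc=\Tc$, it follows that
\[
Z^\perp\in\Cc(1+\eta),\qquad Z^\perp-u\in\Cc(2\sqrt e).
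\]
The event $F=\{|\inner{u,Z}|>\tau\}$ has probability at most $\eta/100$. Let $F'$ be
an event of probability $\eta$ that is independent of $Z$. Then
$\eta\leq\Pr(F\cup F')\leq2\eta$, and the law of $Z$ conditioned on $F\cup F'$ is in
$\Cc(2/\eta)$. By \lemref{lem:main}, we can define a vector $Z'$ on $F\cup F'$, with
conditional law in $\Cc(4)$, such that $\|Z-Z'\|\leq\tau$. Set
\[
Y=\begin{cases}
Z'&\text{on }F,\\
Z^\perp-u&\text{on }F'\setminus F,\\
Z^\perp&\text{elsewhere.}
\end{cases}
\]
Then $\|Z-Y\|\leq\tau+1$, and for every $\theta$,
\[
\E f_\theta(Y)\leq8\eta+2\sqrt e\,\eta+(1+\eta)\leq1+13\eta.
\]
Thus $Y$ is admissible. Finally,
$\E[\max\{\inner{u,Z'},0\}^2\one_F]\leq8\eta\int_0^\infty2ae^{-a^2/2}da=16\eta$, so
the Cauchy--Schwarz inequality gives
\[
\E\inner{u,Y}\leq\sqrt{16\eta\Pr(F)}-\eta(1-\Pr(F))\leq0.4\eta-0.99\eta<0.
\qedhere
\]
\end{proof}

In a given dimension, a small enough excess in the prefactor can be removed by a
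radial step.

\begin{lemma}\label{lem:dim}
There is a universal $\kappa\in(0,1]$ such that every mean-zero
$Z\in\Tc(1+\kappa/\sqrt d)$ in $\reals^d$ is within distance $2$ of a mean-zero
vector in $\Tc(1)$.
\end{lemma}

\begin{proof}
Let $L=A\sqrt d$, for a constant $A\geq7$ to be chosen. Put
$V=Z/\max\{L,\|Z\|\}$ and $Y=Z-V+\E V$. Then $\E Y=0$ and $\|Z-Y\|\leq2$. Fix a unit
vector $u$, and let $\xi=\inner{u,Y}$. We must show that
$\Pr(\xi>a)\leq e^{-a^2/2}$ for all $a>0$.

We start with small $a$. Since $Z\in\Tc(2)$, we have $\E\xi^4\leq C$, whatever the
value of $A$. If $\pi=\Pr(\xi\leq a)$, then by H\"older's inequality,
\[
a(1-\pi)\leq\E\max\{\xi,0\}=\E\max\{-\xi,0\}\leq C\pi^{3/4}.
\]
Hence there is a universal $a_0\in(0,1]$ such that $\pi\geq a^2/2$ for all
$a\leq a_0$. This settles that range.

Now put $\eta=a_0^2/L$. Choose $A$ so that $e^{-L^2/16}\leq\eta/100$ for every $d$,
and let $\kappa=a_0^2/(10A)$. Then $Z\in\Tc(1+\eta/10)$. A $1/2$-net of the sphere
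with at most $5^d$ points gives
\[
\Pr(\|Z\|>t)\leq2\cdot5^de^{-t^2/8}\leq e^{-t^2/16}\quad\text{for }t\geq L.
\]
Consequently,
\[
\|\E V\|=\|\E[V-Z/L]\|\leq\frac1L\int_L^\infty e^{-t^2/16}dt\leq
e^{-L^2/16}\leq\frac{\eta}{100}.
\]
For $a\geq a_0$, let $M=L+4a$ and $h=a/M$. We have $h\geq a_0/(2L)\geq\eta/2$ and
$ah\geq\eta/2$. If $\xi>a$ and $\|Z\|\leq M$, then
\[
\inner{u,Z}>\frac{a-\|\E V\|}{1-1/M}\geq a+h-2\|\E V\|\geq a+\frac h2.
\]
It follows that
\[
e^{a^2/2}\Pr(\xi>a)\leq\left(1+\frac\eta{10}\right)e^{-ah/2}+e^{a^2/2-M^2/16}
\leq\left(1+\frac\eta{10}\right)e^{-\eta/4}+\frac\eta{100}\leq1.\qedhere
\]
\end{proof}

The last lemma passes from tails to moment generating functions.

\begin{lemma}\label{lem:mgf}
If $Z\in\Tc(b)$ and $\epsilon\in(0,1]$, then $Z$ is within distance
$\sqrt{2\log b}+C\sqrt{\log(2/\epsilon)}$ of a mean-zero $Y$ such that
$\E e^{\inner{\theta,Y}}\leq e^{(1+\epsilon)\|\theta\|^2/2}$ for all $\theta$.
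\end{lemma}

\begin{proof}
After moving by $\sqrt{2\log b}$ using \lemref{lem:main}, we may assume that
$Z\in\Tc(4)$. Let $\eta\in(0,1]$. For a unit vector $u$ and $s\geq0$,
\[
\E e^{s\inner{u,Z}}\leq1+4\int_0^\infty se^{sa-a^2/2}da
\leq1+4\sqrt{2\pi}\,se^{s^2/2}\leq\frac{12}{\sqrt\eta}e^{(1+\eta)s^2/2}.
\]
That is, $Z/\sqrt{1+\eta}\in\Mc(12/\sqrt\eta)$. By \lemref{lem:center}, this vector
is within distance $C\sqrt{\log(2/\eta)}$ of a mean-zero $W\in\Mc(1+\eta^3)$.

Let $\xi=\inner{u,W}$. If $|s|\geq\eta$, then $1+\eta^3\leq e^{\eta s^2}$, so
$\E e^{s\xi}\leq e^{(1+2\eta)s^2/2}$. For smaller $s$, note that
\[
1+\frac{\eta^2}{2}\E\xi^2\leq\E\cosh(\eta\xi)\leq(1+\eta^3)e^{\eta^2/2},
\]
which gives $\E\xi^2\leq1+C\eta$. We also have $\E[|\xi|^3e^{|\xi|}]\leq C$. By
Taylor's formula, for $|s|\leq\eta$,
\[
\E e^{s\xi}\leq1+\frac{s^2}{2}\E\xi^2+C|s|^3\leq e^{(1+C\eta)s^2/2}.
\]
Thus $Y=\sqrt{1+\eta}\,W$ works, when $\eta$ is a small enough constant multiple of
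$\epsilon$.
\end{proof}

We now apply these lemmas to each conditional law.

\begin{proof}[Proof of \thmref{thm:decomp}]
Consider first a single mean-zero $Z\in\Tc(b)$. For (b), use \lemref{lem:mgf}. For
(a), use \lemref{lem:center} if $\epsilon\geq\kappa/\sqrt d$. Otherwise, use
\lemref{lem:center} with $\kappa/\sqrt d$ in place of $\epsilon$, followed by
\lemref{lem:dim}. In each case we get a mean-zero $Y$ with the required property,
within the stated distance, which we denote by $r$.

Next, consider the pairs $(\mu,\gamma)$ in which $\gamma$ is the law of some $(Z,Y)$
such that $Z\sim\mu$, $\|Z-Y\|\leq r$, $\E[Z-Y]=0$, and $Y$ has the required tail or
moment bound. These pairs form a weakly closed set, and its section over each
$\mu$ is compact. The selection theorem gives a Borel choice
$\mu\mapsto\gamma(\mu)$, defined on all mean-zero laws in $\Tc(b)$.

Let $\mu_t$ be the conditional law of $Z_t$ given $X_1,\ldots,X_{t-1}$. Use $U_t$ to
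draw $Y_t$ from the conditional law, under $\gamma(\mu_t)$, of the second coordinate
given that the first equals $Z_t$. Conditioned on $(X_s,U_s)_{s<t}$, the pair
$(Z_t,Y_t)$ then has law $\gamma(\mu_t)$. Setting $B_t=Z_t-Y_t$ gives the
decomposition.

For optimality, one step is enough. Let $b\geq2$ and $\epsilon\leq1/2$. The
symmetric vector $\pm\sqrt{2\log(2b)}\,e_1$ belongs to $\Tc(b)$. If it is within
distance $r$ of a vector in $\Tc(3/2)$, then $\frac12\leq\frac32e^{-a^2/2}$ whenever
$0<a<\sqrt{2\log(2b)}-r$. Hence
\[
r\geq\sqrt{2\log(2b)}-\sqrt{2\log3}\geq\frac{\sqrt{\log b}}{C}.
\]
This suffices when $\min\{d,1/\epsilon\}$ is bounded by a universal constant.
Otherwise, \lemref{lem:lower} with $b=2$ gives a second example, which requires a
distance of at least $\sqrt{\log(\min\{d,1/\epsilon\})/5700}$. The larger of the two
lower bounds matches (a) up to a universal factor.
\end{proof}

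\subsection*{Proof of \thmref{thm:azuma}}

We return to general $c$, and bound the two martingales separately.

\begin{proof}[Proof of \thmref{thm:azuma}]
Take the decomposition of \thmref{thm:decomp}(b), with $\epsilon=1$ for the first
claim, and let $L=\log(4/\delta)$. Pinelis' form of Azuma's inequality
\cite[Thm.~3.5]{Pin94} states that Euclidean martingale differences with
$\|B_t\|\leq r$ satisfy $\Pr(\|\sum_{t\leq T}B_t\|>x)\leq2e^{-x^2/(2Tr^2)}$. So with
probability at least $1-\delta/2$,
\begin{equation}\label{eq:bounded}
\sup_{u\in K}\frac1T\sum_{t=1}^T\inner{u,B_t}
\leq\frac1T\Big\|\sum_{t=1}^TB_t\Big\|
\leq\left(\sqrt{2\log b}+C\sqrt{\log(2/\epsilon)}\right)\sqrt{\frac{L}{cT}}.
\end{equation}

Let $S=\sum_{t\leq T}Y_t$ and $\sigma^2=(1+\epsilon)T/(2c)$. Successive conditioning
gives $\E e^{\inner{\theta,S}}\leq e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. For
any vector with this property, each of the following holds with probability at
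least $1-2e^{-L}=1-\delta/2$:
\[
\sup_{u\in K}\inner{u,S}\leq C\sigma\left(\omega(K)+\sqrt L\right),\qquad
\|S\|\leq\sigma\left(\sqrt d+\sqrt{2L}\right),\qquad
\max_{u\in K}\inner{u,S}\leq\sigma\left(\sqrt{2\log|K|}+\sqrt{2L}\right).
\]
The first is the tail form of Talagrand's comparison theorem
\cite[Section 8.6]{Ver18}. The second follows from the quadratic form inequality
of \cite{HKZ12}. The third, for finite $K$, is a union bound. Dividing by $T$ and
adding \eqref{eq:bounded} gives the three claims.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DGLN16}
D.~Dadush, S.~Garg, S.~Lovett and A.~Nikolov.
Towards a constructive version of Banaszczyk's vector balancing theorem.
arXiv:1612.04304, 2016.

\bibitem{DP26}
D.~Davis and S.~Power.
The sharp one-dimensional convex sub-Gaussian comparison constant.
arXiv:2604.03170, 2026.

\bibitem{PKL04}
V.~H. de la Pe\~na, M.~J. Klass and T.~L. Lai.
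Self-normalized processes: exponential inequalities, moment bounds and iterated
logarithm laws. \emph{Ann. Probab.}, 32:1902--1933, 2004.

\bibitem{HKZ12}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron. Commun. Probab.}, 17(52), 2012.

\bibitem{HST26}
D.~M. Hua, A.~Song and S.~Tudose.
On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

\bibitem{JNGKJ19}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade and M.~I. Jordan.
A short note on concentration inequalities for random vectors with subGaussian
norm. arXiv:1902.03736, 2019.

\bibitem{Kec95}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{Sha11}
O.~Shamir.
A variant of Azuma's inequality for martingales with subgaussian tails.
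arXiv:1110.2392, 2011.

\bibitem{ST26}
A.~Song and M.~Talagrand.
A very short proof of the subgaussian convex-order comparison theorem.
arXiv:2610.07876, 2026.

\bibitem{Str65}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{Tal87}
M.~Talagrand. Regularity of Gaussian processes.
\emph{Acta Math.}, 159:99--149, 1987.

\bibitem{Tal96}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
\emph{Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{vH25}
R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, first edition, 2018.

\bibitem{Wan26}
C.~Wang.
Tight bounds on the randomized communication complexity of vector-in-subspace.
arXiv:2610.30052, 2026.

\end{thebibliography}

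\end{document}
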